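# The Stackelberg Game: buckling of the row near the critical aspect ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the one-round Stackelberg game with Manhattan distances and $n$ points per player on a $p\times q$ rectangle, a regular row holds Black to half of the area when $p/q\ge n$. We ask whether White should keep the row when $\varepsilon=nq/p-1$ is small and positive. As $n\to\infty$ and $\varepsilon\to0$, the row concedes the share $\frac12+(\frac1{12}+o(1))\varepsilon^2$. The coefficient $\frac1{12}$ is optimal if $n^2\varepsilon\le5$, and is not optimal if $6\le n^2\varepsilon\le7$. If $\varepsilon\to0$ and $n^2\varepsilon\to\infty$, the optimal coefficient is $\kappa/16$, for an explicit constant $1.1<\kappa<1.1113$. It is attained by a zigzag whose amplitude follows a nonlinear oscillator. In this regime, no pattern of heights with period $o(\varepsilon^{-1/2})$ improves on the row's coefficient.

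Three earlier results are referred to below. Only the third is used in proofs.

**Theorem A** (Byrne, Fekete, Kalcsics & Kleist, 2023). *For $p\ge q$, White can win the One-Round Manhattan Voronoi Game if and only if $p/q\ge n$, and then the regular row wins.*

**Theorem B** (Byrne, 2022). *If $n\ge3$ and $\frac pn\le q\le(4-\sqrt3)\frac pn$, the supremum of the area of a single black point's cell against the regular row is $\frac{pq}{2n}+\frac1{12}(q-\frac pn)^2$.*

**Lemma C** (Byrne et al., 2023). *One black point can capture all but an arbitrarily small part of any half cell of White's.*

---

A player who must lose the One-Round Voronoi Game can still try to lose by as little as possible. This is White's task in the Stackelberg game. White places a set $W$ of $n$ points in a rectangle $\mathcal P$, and Black then places a set $B$ of $n$ further points. With $d$ the Manhattan distance, Black scores

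$$\mathcal B=Area\Big(\bigcup_{b\in B}V^+(b)\Big),\qquad V^+(b)=\{P\in\mathcal P: d(P,b)<d(P,W)\}.$$

White wishes to minimise this score. We scale the arena so that

$$\mathcal P=[0,n]\times[-h,h],\qquad q=2h=1+\varepsilon,\qquad \varepsilon>0.$$

Black's *margin* against $W$, and its value under best play, are

$$M(W)=\sup_B\mathcal B-nh,\qquad M^*=\inf_W M(W).$$

We write $V^\circ(w)$ for the Voronoi cell of $w$ in $W$, with ties between white points settled by a fixed order of priority. If $P\in V^\circ(w)$, the axis-parallel box spanned by $w$ and $P$ also lies in $V^\circ(w)$. The vertical and horizontal lines through $w$ each cut its cell into two *half cells*. Lemma C holds because a point placed a distance $\xi$ to the right of $w$ wins everything in $V^\circ(w)$ at least $\xi$ to the right of $w$.

White's problem is a continuous form of the centroid problem of Drezner (1982) and Hakimi (1983). The Voronoi game is due to Ahn et al. (2004). Its one-round Euclidean version was studied by Cheong et al. (2004), and Fekete and Meijer (2005) found the winner on every rectangle. For Manhattan distances, Averbakh et al. (2015) showed how to compute the best single reply. Byrne et al. (2023) proved Theorem A and constructed arrangements, including zigzags, whose half cells all have equal area. Byrne (2022) took up the margin of defeat and computed replies to rows and grids, treating these as White's natural candidates.

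Here we test the row where it looks safest, immediately after it stops winning. Theorem B says that each black point then gains at most $\varepsilon^2/12$, while Lemma C punishes any imbalance between half cells at first order. Nevertheless a long row should bend, and we determine how.

Zigzag transitions of confined chains are familiar in physics (Fishman et al., 2008). We borrow the idea of a slowly varying envelope from pattern formation (Newell & Whitehead, 1969), and the passage to a continuum problem from $\Gamma$-convergence (Braides, 2002).

Section 1 states the results and Section 2 computes the areas needed. Section 3 bounds Black's score against White's new arrangements, and Section 4 finds replies to arbitrary arrangements. Section 5 solves the resulting one-dimensional problem and completes the proofs.

## 1 White's optimal strategy: a wave

Define an even function $c$ and an odd function $f$ by Table 1, and put $\Phi(z)=\int_0^z f$.

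| Range | $c(z)$ | $f(z)$ |
|---|---|---|
| $0\le z\le\frac12$ | $\frac43-\frac23z^2$ | $\frac43z$ |
| $\frac12\le z\le1$ | $1+\frac23(1-z)^2$ | $1-\frac43(1-z)^2$ |
| $1\le z$ | $z^2$ | $4z-3z^2$ |

*Table 1: The cost and the restoring force.*

Let

$$\kappa=\min_{1\le A<4/3}\ \frac{\int_0^A c(z)\,(\Phi(A)-\Phi(z))^{-1/2}\,dz}{\int_0^A(\Phi(A)-\Phi(z))^{-1/2}\,dz}.\tag{1.1}$$

The quotient is the time average of $c$ along the periodic solution of $z''=-f(z)$ with amplitude $A$. It is continuous in $A$ and tends to its supremum $16/9$ as $A\to4/3$, so the minimum exists. We shall prove that $1.1<\kappa<1.1113$.

The regular row has margin $(\frac1{12}+o(1))n\varepsilon^2$ whenever $n\to\infty$ and $\varepsilon\to0$ (see Section 3). Since $\frac1{12}=\frac{4/3}{16}$, the following theorem saves White about a sixth of that margin.

**Theorem 1.1.** *If $\varepsilon\to0$ and $n^2\varepsilon\to\infty$, then*

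$$M^*=\Big(\frac{\kappa}{16}+o(1)\Big)n\varepsilon^2.$$

*White attains this with the wave (3.1) whose profile $z$ solves $z''=-f(z)$ at a minimising amplitude in (1.1). Its $i$th point has height $(-1)^i\frac\varepsilon4z((i-\frac12)\sigma)$, where $\sigma\sim\sqrt\varepsilon$.*

**Corollary 1.2.** *In the same regime, if Black has only $r$ points, $1\le r\le n$, then Black's score under best play is $r\big(h+(\frac\kappa{16}+o(1))\varepsilon^2\big)$.*

The slow modulation cannot be replaced by a short repeating pattern.

**Theorem 1.3.** *Let $\varepsilon\to0$ and $n^2\varepsilon\to\infty$. If the heights of White's points, read from left to right, have period $o(\varepsilon^{-1/2})$, then $M(W)\ge(\frac1{12}-o(1))n\varepsilon^2$, whatever the horizontal spacing.*

Like a loaded beam, the row first gives way when $\varepsilon$ is of order $n^{-2}$.

**Theorem 1.4.** *Let $n\to\infty$.*

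*(a) If $n^2\varepsilon\le5$, then $M^*=(\frac1{12}+o(1))n\varepsilon^2$.*

*(b) If $6\le n^2\varepsilon\le7$, then $\limsup M^*/(n\varepsilon^2)<\frac1{12}$.*

The mechanism is as follows. A small zigzag improves Black's replies on the outer side of each white point and worsens those on the inner side. The average of the two falls, but Black picks the outer one. Curving the envelope transfers area between the two replies and can make them equal. A slight variation of the horizontal gaps then spreads the saving over the whole arena.

## 2 White plays close to a row

Assume from now on that $\varepsilon\le10^{-3}$, and put $\theta=10^{-2}$. List White's points from left to right as $w_i=(x_i,s_i)$. Let $w_0$ and $w_{n+1}$ be the mirror images of $w_1$ and $w_n$ in the left and right edges of $\mathcal P$. Adding them changes no distance from a point of $\mathcal P$ to $W$. Write

$$g_i=x_{i+1}-x_i,\qquad \bar g_i=\tfrac12(g_{i-1}+g_i),\qquad \bar s_i=\tfrac12(s_{i-1}+s_{i+1}).$$

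Call $w_i$ *flat* if $|s_i|$, $|g_{i-1}-1|$ and $|g_i-1|$ are at most $\theta$. A mirror image is flat if its original is.

Say that $w_i$ *screens* if $|x_j-x_i|>|s_j-s_i|$ for all $j\ne i$. Every location on one side of it is then closer to it than to any white point on the other side. Flat points screen. If $w_i$ and $w_{i+1}$ both screen, their facing half cells exactly fill the slab between them, which has area $qg_i$.

Finally, a black point $b_1=(x,y)$ is *steep* over $w_i$ if $|x-x_i|<|y-s_i|$.

### 2.1 Theft between two white points

**Lemma 2.1.** *If $w_i,w_{i+1}$ are flat, $x_i\le x\le x_{i+1}$, and $b_1$ is steep over neither, then*

$$Area(V^+(b_1))\le hg_i+\tfrac12(s_i^2+s_{i+1}^2)-y^2.$$

*For $1\le i<n$, the point $(x_i+\frac12g_i,0)$ gives equality, and its cell lies in the slab between $w_i$ and $w_{i+1}$.*

*Proof.* At height $Y$, the two bisectors confine the cell to an interval of length $\frac12(g_i+|Y-s_i|+|Y-s_{i+1}|)-|Y-y|$. The stated point wins all of this interval. Now use $\int_{-h}^h|Y-a|\,dY=h^2+a^2$. ∎

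### 2.2 Theft above a white point

For $s_i\le y\le h$, put $m=\frac12(y+s_i)$ and

$$\omega_\pm(Y)=\tfrac12\big(|x_{i\pm1}-x_i|+|Y-s_{i\pm1}|-|Y-y|\big),\qquad A_i(y)=\int_m^h(\omega_++\omega_-)\,dY.$$

Integration gives

$$\begin{aligned}A_i(y)={}&h\bar g_i-(\bar g_i-1)m-\frac{s_i+\bar s_i}2+\frac\varepsilon2(y-\bar s_i)-\frac{y^2}2-\frac{(y-s_i)^2}8\\&+\frac14\sum_{j=i\pm1}\big(s_j^2-(m-s_j)|m-s_j|\big).\end{aligned}\tag{2.1}$$

**Lemma 2.2.** *Let $w_{i-1},w_i,w_{i+1}$ be flat. If $y>s_i$ and $b_1$ is steep over $w_i$ but not over $w_{i\pm1}$, then*

$$Area(V^+(b_1))\le A_i(y)+\tfrac14(y-s_i)\big(|g_i-g_{i-1}|+|s_{i+1}-s_{i-1}|\big).$$

*If $x=x_i$ and $1<i<n$, the area equals $A_i(y)$, and the cell lies above height $m$ and between $x_{i-1}$ and $x_{i+1}$. The upper half cell of $w_i$ has area $A_i(s_i)$.*

*Proof.* By symmetry let $x=x_i+\xi$ with $0\le\xi<y-s_i$. At height $Y$, the two neighbours confine the cell to

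$$x_i+\tfrac\xi2-\omega_-(Y)<X<x_i+\tfrac\xi2+\omega_+(Y).$$

The point $w_i$ imposes no condition for $Y>m+\frac\xi2$ and excludes everything for $Y\le m-\frac\xi2$. In between it requires $X>x_i+\frac\xi2+m-Y$. Hence the area is at most

$$A_i(y)+\int_{m-\xi/2}^m\omega_+-\int_m^{m+\xi/2}\omega_-.$$

Both $\omega_\pm$ are non-decreasing for $Y\le y$. The last two terms therefore total at most $\frac\xi2(\omega_+(m)-\omega_-(m))$, which gives the inequality. For $\xi=0$ the description of the cell is exact, by screening. With $y=s_i$ it describes the upper half cell. ∎

Reflection in the centre line gives the corresponding statements below $w_i$. In particular, the areas $U_i,D_i$ of the upper and lower half cells satisfy

$$U_i+D_i=2h\bar g_i+\tfrac12(s_{i-1}^2+s_{i+1}^2)-s_i^2,\tag{2.2}$$

and, provided $|\bar g_i-1|\le\varepsilon$,

$$U_i-D_i=-(s_i+\bar s_i)+O(\varepsilon^2+s_{i-1}^2+s_i^2+s_{i+1}^2).\tag{2.3}$$

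### 2.3 Slowly varying zigzags

Put $z_i=4(-1)^is_i/\varepsilon$ and $\Delta^2z_i=z_{i+1}-2z_i+z_{i-1}$. Then

$$-\tfrac12(s_i+\bar s_i)=(-1)^i\tfrac\varepsilon{16}\Delta^2z_i.$$

Suppose that, as $\varepsilon\to0$,

$$z_i=O(1),\qquad z_{i\pm1}-z_i=o(1),\qquad g_{i-1},g_i=1+o(\varepsilon).\tag{2.4}$$

Choose a direction $e=\pm1$ and a bounded $a\ge ez_i$, and place a black point at $(x_i,e(-1)^i\varepsilon a/4)$. The value $a=ez_i$ stands for taking the half cell by Lemma C. Formula (2.1), or its reflection, becomes

$$h\bar g_i+\frac{\varepsilon}{16}\,e\,\Delta^2z_i+\frac{\varepsilon^2}{16}\big(\Gamma(a,ez_i)+o(1)\big),\tag{2.5}$$

where

$$\Gamma(a,\zeta)=2(a+\zeta)+\tfrac12(\zeta^2-a^2)-\tfrac18(a+3\zeta)|a+3\zeta|-\tfrac18(a-\zeta)^2.$$

This function is concave in $a$. Its maximum $G(\zeta)$ over $a\ge\zeta$ is given in Table 2.

| Optimum $a$ | $G(\zeta)$ | Condition |
|---|---|---|
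| $\zeta+2$ | $2(\zeta+1)^2$ | $\zeta\le-\frac12$ |
| $\frac13(4-\zeta)$ | $2-\frac23(\zeta-1)^2$ | $-\frac12\le\zeta\le1$ |
| $\zeta$ | $2-2(\zeta-1)^2$ | $1\le\zeta$ |

*Table 2: Black's best vertical displacement.*

For $\zeta\ge-1$ the optimum has $a+\zeta\ge0$, so its cell stays on one side of the centre line. When Black needs this property for $\zeta<-1$, we use $a=-\zeta$, for which $\Gamma=0$. Accordingly, let $G_0=G$ on $[-1,\infty)$ and $G_0=0$ elsewhere. Define

$$\begin{aligned}F(z,z'')&=\max\{G(z)+z'',\ G(-z)-z'',\ z^2\},\\ F_0(z,z'')&=\max\{G_0(z)+z'',\ G_0(-z)-z'',\ z^2\}.\end{aligned}$$

Both are unchanged when $(z,z'')$ is negated. With $v=z''+f(z)$, the two tables give

$$\begin{aligned}F=F_0&=c(z)+|v| &&(|z|\le1),\\ F_0&=\max\{c(z)+v_+,\,-z''\}&&(z\ge1).\end{aligned}\tag{2.6}$$

If $v=0$, then $F=F_0=c(z)$ for every $z$. For $z\ge1$ this uses $G(-z)+f(z)=2-z^2\le z^2$.

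## 3 Black's best point: White plays a wave

Let $z$ be an odd $C^2$ function of period $2\ell$. Suppose that $\varepsilon\to0$ and that there are positive integers $\nu$ with $\sigma=\nu\ell/n\sim\sqrt\varepsilon$. Put

$$F_i=F(z(i\sigma),z''(i\sigma)),\qquad \bar F=\tfrac1n\big(\tfrac12F_0+F_1+\dots+F_{n-1}+\tfrac12F_n\big),$$

where in this section subscripts on $F$ denote these sampled values. The *wave* with profile $z$ is the arrangement

$$s_i=(-1)^i\frac\varepsilon4z\big((i-\tfrac12)\sigma\big),\qquad g_i=1+\frac{\varepsilon^2}8(\bar F-F_i),\qquad x_1=\frac{g_0}2.\tag{3.1}$$

These formulae give $x_n+\frac12g_n=n$, $s_0=s_1$ and $s_{n+1}=s_n$, so they agree with the mirror images.

**Lemma 3.1.** *Against this wave, uniformly in $b_1$,*

$$Area(V^+(b_1))\le h+\frac{\varepsilon^2}{16}\Big(\frac1\ell\int_0^\ell F(z,z'')\,dt+o(1)\Big).$$

*Proof.* For small $\varepsilon$ all points are flat, and (2.4) holds uniformly. The number $\bar F$ tends to the stated average. Both $hg_i$ and $h\bar g_i$ equal $h+\frac{\varepsilon^2}{16}(\bar F-F_i+o(1))$. As $|y-s_j|\le\frac12+O(\varepsilon)$, the point $b_1$ is steep over at most two points, and two such points are consecutive.

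**Steep over no point.** Lemma 2.1 gives the bound $hg_i+\frac{\varepsilon^2}{16}(z_i^2+o(1))$, and $z_i^2\le F_i+o(1)$.

**Steep over one point $w_i$.** Suppose $y>s_i$; the other case is symmetric. Lemma 2.2 gives the bound $A_i(y)+o(\varepsilon)(y-s_i)$. By (2.1) this is at most $h+O(\varepsilon^2+\varepsilon|y|)-\frac12y^2$, so only $y=O(\varepsilon)$ matters. For such $y$ we apply (2.5), with $\Delta^2z_i=\varepsilon(z''(i\sigma)+o(1))$. The area is at most $h\bar g_i+\frac{\varepsilon^2}{16}(F_i+o(1))$.

**Steep over $w_i$ and $w_{i+1}$.** Then $|y|$ and $x-x_i$ both equal $\frac12+O(\varepsilon)$. Say $y>0$. Apart from area $O(\varepsilon)$, the bisectors confine the cell to the triangle with vertices $(x_i,h)$, $(x,0)$ and $(x_{i+1},h)$. Its area is $\frac14+O(\varepsilon)<h$. ∎

For $z\equiv0$ the wave is the regular row, and no condition on $\sigma$ is needed. As $F(0,0)=\frac43$, the row has margin at most $(\frac1{12}+o(1))n\varepsilon^2$. Conversely, Black can play $(x_i,(-1)^i\varepsilon/3)$ for $1<i<n$ and take the two outermost half cells. These regions are disjoint and give margin $(n-2)\varepsilon^2/12$.

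## 4 Black's strategy: White plays any arrangement

### 4.1 Forcing White close to a row

Write $M=M(W)$. The letter $C$ denotes absolute constants.

**Lemma 4.1.** *The areas $a_1,\dots,a_{2n}$ of the left and right half cells satisfy $\sum|a_j-h|\le4M$. So do those of the upper and lower half cells.*

*Proof.* Let $\lambda$ be a median of the $a_j$. The largest $n$ of them sum to $nh+\frac12\sum|a_j-\lambda|$, so $\sum|a_j-\lambda|\le2M$ by Lemma C. Also $2n|h-\lambda|\le\sum|a_j-\lambda|$, since $h$ is their mean. ∎

The diagonal move in the next proof is a quantitative version of the comparisons between the arms of a cell in Byrne et al. (2023).

**Lemma 4.2.** *For $n$ above an absolute constant, at most $CM$ white points are not flat. Moreover $\sum|g_i-1|\le8M$, where the sum is over gaps with two flat ends.*

*Proof.* The second assertion follows from Lemma 4.1, because two facing half cells fill the slab of area $qg_i$. We prove the first in four steps.

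**Empty slabs.** Cut $\mathcal P$ into vertical slabs of equal width between 8 and 9. Suppose that $k$ of them contain no white point. A black point at the centre of an empty slab wins everything within horizontal distance $\frac32$. So $k$ such points win an area $S\ge6hk$. Black's other points take the best $n-k$ remainders of the $2n$ left and right half cells. Thus

$$nh+M\ge S+\frac{n-k}{2n}(2nh-S)\ge nh+2hk,$$

and $k\le M$.

**Sheltered points.** Put $\eta=10^{-6}$. Call a white point *balanced* if all four of its half cells have area within $\eta$ of $h$. Call a slab *spoilt* if it is empty or contains an unbalanced point. There are at most $CM$ unbalanced points and spoilt slabs. A white point is *sheltered* if no slab within ten slabs of its own is spoilt.

Every location in a non-empty slab is at distance less than 11 from $W$. The cells of unsheltered points therefore lie within twelve slabs of spoilt slabs, a region of area at most $CM$. Balanced cells have area above $\frac12$, so at most $CM$ points are unsheltered.

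Now let $w$ be sheltered. By star-shapedness, every white point within three slabs of $w$ has its cell within distance 11 of itself. Each of these slabs consequently holds at most $C$ white points. Likewise, if $d(b_1,w)\le1$, then $V^+(b_1)$ lies within distance 12 of $w$ and meets at most $C$ white cells.

**Points far from the centre line.** Let $w$ be sheltered, at height $s$ with $|s|>\theta$. By reflection assume that $s>\theta$ and that $w$ lies in the left half of $\mathcal P$. Take $w$ as origin. Its right arm, the longest rightward segment from $w$ in its cell, has length $r\ge(h-\eta)/q\ge\frac12-\eta$.

Place $b_1$ at $(\xi',-\xi)$, where $\xi=\theta/4$ and $\xi'$ is slightly larger than $\xi$. We ignore errors that vanish as $\xi'\downarrow\xi$. Black wins all of the right half cell except possibly the part with $X<\xi$ and $Y>-\xi$. That part has area at most $\xi(h-s+\xi)$. Black also gains area outside the cell, in one of two ways.

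- Suppose $(\xi',-h)\in V^\circ(w)$. At each depth $Y\in[\xi,h]$, the right end $(X,-Y)$ of the cell has $X\ge\xi'$. For $0<a<\xi$, the location $(X+a,-Y)$ is at distance at least $X+Y-a$ from $W$. Its distance $X+Y+a-\xi-\xi'$ from $b_1$ is smaller. The gain is at least $\xi(h-\xi)$.
- Otherwise, for each $X\in(\xi',r)$, the lower end $(X,-Y)$ of the cell has $0\le Y\le h$. For $0<a<\xi$, the location $(X,-Y-a)$ lies in $\mathcal P$, at distance at least $X+Y-a$ from $W$. Its distance $X-\xi'+|Y+a-\xi|$ from $b_1$ is smaller. The gain is at least $\xi(r-\xi)$.

In either case,

$$Area(V^+(b_1))\ge h-\eta+\xi\big(s-\tfrac\varepsilon2-\eta-2\xi\big)>h+10^{-5}.$$

Suppose there are $k_0$ such white points. For a large absolute constant $C'$ and large $n$, we can select $k=\lceil k_0/C'\rceil$ of them whose black cells are disjoint and together meet at most $n/2$ white cells. Black spends the other $n-k$ points on left and right halves of untouched cells. Lemma 4.1 gives $M\ge10^{-5}k-4M$, so $k_0\le CM$.

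**Flatness.** Call a sheltered point *good* if its height has absolute value at most $\theta$. Two good points differ more in abscissa than in height. Otherwise the one of lower priority would have an upper or lower half cell of height at most $2\theta$. Its area would be at most $44\theta<h-\eta$, contradicting balance.

Discard all points that are not good, and all good points within horizontal distance 25 of them. This discards at most $CM$ points. If $w_i$ remains, its neighbours in $W$ are within horizontal distance 18. So $w_i$ and these neighbours all screen. The gaps beside $w_i$ are then filled by half cells of balanced points, with the mirror image used at an edge. These gaps are within $2\eta$ of 1, and $w_i$ is flat. ∎

### 4.2 Black's arrangements

For a set $J$ of indices, let $\mu(J)$ be the supremum of the area that $|J|$ black points can capture within $\bigcup_{i\in J}V^\circ(w_i)$, less half the area of that union. Black can take half of any other cell. Hence, for disjoint sets $J_1,J_2,\dots$,

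$$M(W)\ge\mu(J_1)+\mu(J_2)+\cdots.\tag{4.1}$$

Call $J=\{j,\dots,l\}$, with $l\ge j+2$, a *run* if $w_{j-1},\dots,w_{l+1}$ are flat.

**Lemma 4.3.** *Every run satisfies*

$$\mu(J)\ge\frac12\sum_{i\in J}|U_i-D_i|,\qquad \mu(J)\ge\frac12\sum_{i=j}^{l-1}(s_i^2+s_{i+1}^2).\tag{4.2}$$

*If (2.4) holds uniformly on $J$, then for each $e=\pm1$,*

$$\mu(J)\ge\frac{\varepsilon}{16}\,e\sum_{i\in J}\Delta^2z_i+\frac{\varepsilon^2}{16}\Big(\sum_{i\in J}G_0(ez_i)-o(|J|)-O(1)\Big).\tag{4.3}$$

*Proof.* For the first bound, take the larger of the upper and lower halves of each cell. For the second, play the points of Lemma 2.1 in the $|J|-1$ gaps, and take the larger of the two outermost half cells.

For (4.3), play the point of (2.5) with $\Gamma=G_0(ez_i)$ at each $j<i<l$. Consecutive cells lie on opposite sides of the centre line. The cells at $i$ and $i+2$ are separated by the line $X=x_{i+1}$. So all these cells are disjoint.

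At $j$ and $l$, take the upper or lower half cell that continues the alternation. Each meets the adjacent black cell only within a set of height and width $O(\varepsilon)$. Finally, (2.2) shows that half of $Area(V^\circ(w_i))$ is $h\bar g_i+o(\varepsilon^2)$. Summing (2.5) gives (4.3). ∎

Let $z$ be a Lipschitz function on $[0,T]$ whose derivative has bounded variation. Let $\Lambda$ be the least upper bound of the three signed measures

$$G_0(z)\,dt+dz',\qquad G_0(-z)\,dt-dz',\qquad z^2\,dt,$$

and put $E(z)=\Lambda((0,T))$. For $C^2$ functions, $E(z)=\int_0^TF_0(z,z'')\,dt$.

In general, $E(z)$ is a supremum over finite families of disjoint closed intervals in $(0,T)$, each interval contributing the largest of its three measures. The endpoints may be required to avoid any given countable set.

**Lemma 4.4.** *Let $\varepsilon\to0$. Suppose that runs $J$ satisfy $|J|\sqrt\varepsilon\to T\in(0,\infty)$ and $\mu(J)=O(\varepsilon^{3/2})$, and that $g_{j-1},\dots,g_l$ are uniformly $1+o(\varepsilon)$. Interpolate $z_j,\dots,z_l$ linearly at equally spaced nodes of $[0,T]$. Along a subsequence, the interpolants converge uniformly to a function $z$ as above, and*

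$$\mu(J)\ge\frac{\varepsilon^{3/2}}{16}\big(E(z)-o(1)\big).$$

*If $J=\{1,\dots,n\}$, then $z(0)=z(T)=0$.*

*Proof.* Combining (4.2) with (2.3) gives

$$\varepsilon^2\sum_{i\in J}z_i^2+\varepsilon\sum_{j<i<l}|\Delta^2z_i|=O\big(\mu(J)+|J|\varepsilon^2\big).\tag{4.4}$$

If $J=\{1,\dots,n\}$, the second sum may include $1$ and $n$, because $s_0=s_1$ and $s_{n+1}=s_n$.

The mesh is asymptotic to $\sqrt\varepsilon$. Thus the interpolants are bounded in $L^2$, and their slopes have bounded total variation. It follows that both the interpolants and their slopes are uniformly bounded. By Helly's theorem, a subsequence converges uniformly to some $z$, with slopes converging to $z'$ outside a countable set. For the full run, $z_0=-z_1$ gives $2z_1=z_1-z_0=O(\sqrt\varepsilon)$, and similarly at the other end.

Fix disjoint closed intervals in $(0,T)$ whose endpoints avoid that countable set and the jumps of $z'$. Condition (2.4) holds on the corresponding sub-runs. Apply to each sub-run either (4.3) or the second bound in (4.2). The sums of $\Delta^2z_i$ telescope. After division by $\varepsilon^{3/2}/16$, the three bounds converge to the three measures of the interval. Choose the largest on each interval, add, and take the supremum over families of intervals. ∎

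## 5 White's best profile

It suffices to prove our lower bounds on $E$ for polynomials. To see this, extend $z$ affinely beyond both ends and mollify it. For the mollified function, $F_0$ is at most the mollification of $\Lambda$ plus a uniformly small error. Its integral is therefore at most $E(z)+o(1)$. Now approximate in $C^2$ by a polynomial, and add a small affine function to restore the end values.

### 5.1 A single rise

A *rise* is a $C^2$ function on an interval $[0,t_0]$ with $z(0)=0$, $z'>0$ on $(0,t_0)$, and $z'(t_0)=0$. It is *free* if $v=z''+f(z)$ vanishes. By (1.1), $\kappa$ is the least mean of $F_0$ over free rises of height at least 1. We shall show that no rise has a smaller mean.

The potential $\Phi$ equals $\frac23z^2$ on $[0,\frac12]$ and $\frac{11}{18}-(1-z)+\frac49(1-z)^3$ on $[\frac12,1]$. Put $\alpha=\arcsin\sqrt{3/11}$ and $\beta_j=\binom{2j}j36^{-j}$. For the free rise of height 1, the duration $T_0$ and the integral $N_0=\int(c-1)\,dt$ are

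$$\begin{aligned}T_0&=\frac{\sqrt3}2\alpha+\sum_{j\ge0}\frac{\beta_j}{4j+1}\in(1.4875,\,1.4876),\\ N_0&=\frac{\sqrt3}{72}\alpha+\frac{\sqrt2}{12}+\frac16\sum_{j\ge0}\frac{\beta_j}{4j+5}\in(0.1654,\,0.1655).\end{aligned}$$

The series come from a binomial expansion on $[\frac12,1]$, and successive terms have ratio below $\frac19$. In particular, $\kappa\le1+N_0/T_0<1.1113$.

Fix a level $k=1+\delta$ with $0.1\le\delta\le N_0/T_0$, and call $\int(F_0-k)\,dt$ the *cost*. The cost of free motion from 0 to a height $z\le1$, arriving with speed $u$, is

$$S(z,u)=\int_0^z\frac{c(\zeta)-k}{\sqrt{u^2+2\Phi(z)-2\Phi(\zeta)}}\,d\zeta.$$

Put $I(u)=S(1,u)$, so that $I(0)=N_0-\delta T_0\ge0$.

On $[0,1]$, the function $c-k$ changes sign once, from positive to negative, at some $z_*\in(\frac12,1)$. Table 1 shows that $\Phi$ is convex there, that $(k-c)/f$ increases on $[z_*,1]$, and that

$$-c'\le f\le1,\qquad k-c\le\delta f\qquad\text{on }[0,1].\tag{5.1}$$

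**Lemma 5.1.** *A rise of height at most 1 has non-negative cost. A rise passing through height 1 with speed $u$ has by then accumulated cost at least $I(u)$.*

*Proof.* Rises of height at most $z_*$ have a non-negative integrand. For any other rise, put $\rho=\sqrt{z'^2+2\Phi(z)}$, so that $|\rho'|\le|v|$. Let $\rho_*$ be its value at height $z_*$, and let $Q=\int|v|\,dt$ up to that time. Until then $\rho\le\rho_*+Q$. By (2.6), the cost so far is at least $Q+P(\rho_*+Q)$, where

$$P(\rho)=\int_0^{z_*}(c-k)(\rho^2-2\Phi)^{-1/2}\,d\zeta.$$

By (5.1), $c(\zeta)-k\le\Phi(z_*)-\Phi(\zeta)$. With the convexity of $\Phi$ this gives, for $\rho^2>2\Phi(z_*)$,

$$-P'(\rho)\le\frac12\int_0^{z_*}\Big(1-\frac{2\Phi}{\rho^2}\Big)^{-1/2}d\zeta\le\frac12\int_0^{z_*}\Big(1-\frac\zeta{z_*}\Big)^{-1/2}d\zeta=z_*<1.$$

So the cost at height $z_*$ is at least $P(\rho_*)=S(z_*,z')$.

For $z_*\le z\le1$ we have $\frac d{dt}S(z,z')=c-k+vS_u$, where

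$$S_u=u\int_0^z(k-c(\zeta))\big(u^2+2\Phi(z)-2\Phi(\zeta)\big)^{-3/2}d\zeta.$$

The bounds $\Phi(\zeta)-\Phi(z)\le k-c(\zeta)\le\delta f(\zeta)$ yield

$$-\tfrac12\le S_u\le\delta.\tag{5.2}$$

Hence $F_0-k\ge\frac d{dt}S(z,z')$, and the accumulated cost stays at least $S(z,z')$. This proves the second assertion.

A rise of height $A\in[z_*,1]$ thus costs at least $S(A,0)$, and we claim that this decreases with $A$. The contribution of $[0,z_*]$ clearly does. Under the substitution $\lambda=\Phi(A)-\Phi(\zeta)$, the rest becomes

$$-\int_0^{\Phi(A)-\Phi(z_*)}\frac{k-c(\zeta)}{f(\zeta)}\,\frac{d\lambda}{\sqrt{2\lambda}},$$

which decreases because $(k-c)/f$ is non-negative and increasing. So $S(A,0)\ge I(0)\ge0$. ∎

**Lemma 5.2.** *We have $I(u)\ge0$ for all $u\ge0$, strictly if $I(0)>0$. For $0<u\le\frac12$ we have $0\le I'(u)\le\delta$.*

*Proof.* Write $H(\zeta)=2\Phi(1)-2\Phi(\zeta)$. Passing from $I(0)$ to $I(u)$ multiplies the integrand by the decreasing function $\sqrt{H/(u^2+H)}$. Since $c-k$ changes sign only at $z_*$, the value $I(u)$ is at least $I(0)$ times this factor evaluated at $z_*$. This proves the first assertion.

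The bound $I'\le\delta$ is (5.2). For $u\le\frac12$, the ratio $(\frac14+H)/(u^2+H)$ is non-decreasing in $\zeta$. By the same sign argument, it remains only to show $I'(\frac12)\ge0$. With $D=\frac14+H$, this will follow from

$$\int_0^1(c-1)D^{-3/2}\,d\zeta\le0.1\int_0^1D^{-3/2}\,d\zeta.\tag{5.3}$$

As $D\le\frac14+2(1-\zeta)$, the right side is at least $\frac2{15}$.

On $[0,\frac12]$ we have $D=\frac{53}{36}-\frac43\zeta^2$, while $c-1$ decreases and has mean $\frac5{18}$. Chebyshev's integral inequality bounds this part of the left side by $\frac{30}{53\sqrt{41}}<0.089$.

On $[\frac12,1]$ put $y=1-\zeta$. Then $D\ge\frac14+\frac{16}9y\ge\frac43\sqrt y$, so this part is at most $\frac23(\frac34)^{3/2}\cdot\frac49\cdot2^{-9/4}<0.041$. The total is below $0.13<\frac2{15}$, proving (5.3). ∎

**Lemma 5.3.** *We have $\kappa>1.1$, and the mean of $F_0$ over any rise is at least $\kappa$.*

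*Proof.* Consider a rise that passes through height 1 with speed $u$. Call the remaining part its *cap*, and let the cap have duration $\tau$ and cost $K$. The total cost is at least $I(u)+K$. If $K\ge0$, Lemma 5.2 suffices, so suppose $K<0$.

**The cap is short.** Put $y=z-1$ and measure time backwards from the summit, so that $y'(0)=y(\tau)=0$. For $0\le\psi\le1$, (2.6) gives

$$F_0\ge(1+y)^2+\psi\,(y''+1-2y-3y^2).$$

Take $\psi=\lambda(\tau^2-t^2)$ with $\lambda=\min\{\frac1{1+\tau^2},\frac1{3\tau^2}\}$. Integrating by parts twice,

$$K+\delta\tau\ge\int_0^\tau\big(\psi+2y(1-\psi-\lambda)+y^2(1-3\psi)\big)\,dt\ge\tfrac23\lambda\tau^3.$$

If $\tau^2\ge\frac12$, the right side is $\frac29\tau$, contradicting $K<0$. Hence

$$0>K\ge\frac{2\tau^3}{3(1+\tau^2)}-\delta\tau,\qquad\text{and so}\qquad \tau^2<\frac{3\delta}{2-3\delta}.\tag{5.4}$$

Thus $\tau<0.448$. Also $u=\int(-y'')\le\int F_0<k\tau<\frac12$.

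**The level $k=1.1$.** Here (5.4) gives $\tau^2<\frac3{17}$ and

$$K\ge\tfrac{17}{30}\tau^3-\tfrac1{10}\tau\ge-\frac1{15\sqrt{17}}>-0.0162.$$

By Lemma 5.2, $I(u)\ge I(0)>0.0166$. So every rise of height at least 1 has positive cost at this level, and $\kappa>1.1$.

**The level $k=\kappa$.** This level is now admissible. The duration of a free cap varies continuously from 0 to $\infty$ as its summit moves from 1 to $\frac43$. Choose a free cap $\bar y$ of duration $\tau$, with cost $\bar K$ and entry speed $\bar u$. Then $0\le\bar y<\frac13$ and $\bar u\le\tau<\frac12$. By the definition of $\kappa$,

$$I(\bar u)+\bar K\ge0.$$

The difference $\varphi=\bar y-y$ satisfies

$$-\varphi''+(2+3y+3\bar y)\varphi=v,\qquad \varphi'(0)=\varphi(\tau)=0.$$

Compare it with the non-negative solution of $-\chi''=v_+$ under the same boundary conditions. The maximum principle gives $\varphi\le\chi\le Q(\tau-t)$, where $Q=\int_0^\tau v_+$. In particular $\bar u-u\le Q$, so Lemma 5.2 gives $I(u)\ge I(\bar u)-\delta Q$. By (2.6) and convexity of the square,

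$$K\ge\bar K+Q-2\int_0^\tau(1+\bar y)\varphi\,dt\ge\bar K+\big(1-\tfrac43\tau^2\big)Q.$$

As $1-\frac43\tau^2>\delta$, we obtain $I(u)+K\ge0$. Lemma 5.1 covers the rises of height at most 1. ∎

### 5.2 Long and short intervals

**Lemma 5.4.** *There is an absolute constant $C$ such that every profile on $[0,T]$ has $E(z)\ge\kappa T-C$. A constant profile has $E(z)\ge\frac43T$.*

*Proof.* Let $\psi$ be smooth and non-increasing, equal to 1 on $[0,\frac65]$ and to 0 on $[\frac32,\infty)$. Its primitive $\Psi$ is bounded and concave. We have $G_0\ge\frac43$ on $[0,\frac32]$, and $z^2\ge\frac43$ for $z\ge\frac65$. So wherever $z\ge0$,

$$F_0\ge\psi(z)\big(G_0(z)+z''\big)+(1-\psi(z))z^2\ge\tfrac43+(\Psi(z))''.\tag{5.5}$$

With the symmetry $z\mapsto-z$, this settles constant profiles.

Now cut a non-constant polynomial at its zeros. On each piece we may assume $z\ge0$. A piece between two zeros consists of a rise, a possibly empty middle part with $z'=0$ at both ends, and a reversed rise. Lemma 5.3 and (5.5) show that each part has mean at least $\kappa$.

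There are at most two other pieces. On such a piece, multiply (5.5) by a smooth cut-off that equals 1 except within distance 1 of the ends, and integrate by parts twice. Since $F_0\ge0$ and $\Psi$ is bounded, the integral of $F_0$ is at least $\frac43$ times the length, less a constant. The same is trivially true for pieces of length at most 2. ∎

**Lemma 5.5.** *If $T\le2.3$ and $z(0)=z(T)=0$, then $E(z)\ge\frac43T$.*

*Proof.* It suffices to treat a polynomial $z\ge0$ between consecutive zeros $0$ and $\ell\le2.3$. Let

$$\psi(t)=\frac3{10}\left(\frac{\cos((2t-\ell)/\sqrt3)}{\cos(\ell/\sqrt3)}-1\right).$$

This vanishes at both ends and satisfies $-\psi''=\frac43\psi+\frac25$. It lies in $[0,1]$ because $\cos(2.3/\sqrt3)>\frac3{13}$. Integrating $F_0\ge(1-\psi)c(z)+\psi\,(G_0(-z)-z'')$ by parts gives

$$\int_0^\ell F_0\,dt\ge\int_0^\ell\Big[(1-\psi)\big(c(z)+\tfrac25z\big)+\psi\big(G_0(-z)+\tfrac{26}{15}z\big)\Big]dt.$$

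We check that both bracketed functions of $z$ are at least $\frac43$. For the first, this is immediate unless $\frac12\le z\le1$. There, with $y=1-z$, it reads $\frac23y^2-\frac25y+\frac1{15}\ge0$, and this quadratic has negative discriminant. For $z\le1$, the second function is at least the first, since $G_0(-z)=c-f$ and $f\le\frac43z$. For $z\ge1$ it is at least $\frac{26}{15}$. ∎

### 5.3 The value of the game

*Proof of Theorems 1.1 and 1.3.* Take the odd periodic solution of $z''=-f(z)$ at a minimising amplitude. Along it $F=c(z)$, which has mean $\kappa$. As $n\sqrt\varepsilon\to\infty$, the integers $\nu$ required in Section 3 exist. Lemma 3.1 gives the upper bound in Theorem 1.1.

For the lower bounds we may assume $M(W)=O(n\varepsilon^2)$. Fix $T$, and cut the indices into blocks of length $\lfloor T/\sqrt\varepsilon\rfloor$, ignoring the remainder. By Lemma 4.2, only $O(n\varepsilon^2)$ blocks fail to be runs. Only $O(n\varepsilon^{3/4})$ of the runs contain or adjoin a gap with $|g_i-1|>\varepsilon^{5/4}$. After discarding both kinds, $(1-o(1))n\sqrt\varepsilon/T$ runs remain.

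By (4.1), the remaining run with least $\mu$ has $\mu=O(\varepsilon^{3/2})$. Apply Lemmas 4.4 and 5.4 to it, along any subsequence. Then (4.1) gives

$$\liminf\frac{16M(W)}{n\varepsilon^2}\ge\kappa-\frac CT.$$

Letting $T\to\infty$ proves Theorem 1.1.

If the heights have period $o(\varepsilon^{-1/2})$, then so do the $z_i$. The uniform limit in Lemma 4.4 is then constant, and Lemma 5.4 gives the lower bound $\frac43$. This proves Theorem 1.3. ∎

*Proof of Corollary 1.2.* Lemma 3.1 bounds each black point separately, which gives the upper bound. Any set of $n$ black points contains $r$ points that capture at least $r/n$ of its score, which gives the lower bound. ∎

*Proof of Theorem 1.4.* Pass to a subsequence on which $n\sqrt\varepsilon\to T$.

(a) The row gives the upper bound. For the lower bound, assume $M(W)=O(n\varepsilon^2)$, which is $o(\varepsilon)$. By Lemma 4.2, all points are eventually flat and all gaps are $1+o(\varepsilon)$. If $T>0$, apply Lemmas 4.4 and 5.5 to $\{1,\dots,n\}$, noting that $\sqrt5<2.3$.

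If $T=0$, then (4.4) gives $\sum_{i=1}^n|\Delta^2z_i|=O(n\varepsilon)$. Since $z_0=-z_1$ and $z_{n+1}=-z_n$, it follows that $\max|z_i|=O(n^2\varepsilon)=o(1)$. Average (4.3) over $e=\pm1$ and use $G_0(0)=\frac43$.

(b) Put $\vartheta=T/\sqrt3$, so that $\sqrt2\le\vartheta<\frac\pi2$. Take

$$z(t)=\frac{\sin\big(2\min(t,T-t)/\sqrt3\big)}{2\sin\vartheta}.$$

This profile lies in $[0,\frac12]$ and is free apart from a corner at $T/2$. By (2.6), the corner contributes the size of its jump in slope. Integration gives

$$E(z)-\frac43T=\frac{9\sin\vartheta\cos\vartheta-\vartheta}{4\sqrt3\,\sin^2\vartheta}.$$

The numerator decreases on this range, and it is negative at $\sqrt2$ because $\frac92\sin(2\sqrt2)<1.39$. Round the corner concavely over a short interval. This gives a $C^2$ profile with $\int_0^TF<\frac43T$, whose odd periodic extension is also $C^2$. Apply Lemma 3.1 with $\ell=T$ and $\nu=1$. ∎

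These results concern the leading term of Black's margin. They do not identify an exact optimum for fixed $n$ and $\varepsilon$. The precise value of $n^2\varepsilon$ at which the row first gives way remains open, as does the value of the game when $n^2\varepsilon$ has a finite limit beyond that point.
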